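\documentclass[epj]{svjour}

\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{A one-region cavity criterion for uniqueness and relaxation in lattice spin models with bounded independent disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\institute{}

\abstract{
The cavity method tests the paramagnetic phase of a disordered system with incoming messages that are independent of the local couplings. On a lattice the actual messages depend on these couplings through loops, and so may the boundary conditions that select Gibbs states. We prove that on $\Z^d$, $d\ge2$, a test with independent messages suffices, for every finite-spin model with bounded, independent, finite-range interactions. The hypothesis is that, at one sufficiently large radius, the mean influence of such messages on the center of a region is below a fixed inverse power of the radius, also after any prescribed set of interactions is deleted. Then the mean influence of the worst coupling-dependent message decays exponentially, the Gibbs state is almost surely unique, and heat-bath dynamics in a free box of radius $L$ almost surely has relaxation time at most $\exp[(\ln L)^{1-1/d+o(1)}]$. The Edwards-Anderson model with bounded symmetric couplings satisfies the hypothesis above the instability temperature of loop-corrected belief propagation with unlimited memory. There, belief propagation with large regions is accurate on typical single instances, whether or not it converges. For the zero-field $\pm J$ model between that temperature and the Curie temperature of the ferromagnet, we prove that the mean spin autocorrelation is $\exp[-(\ln t)^{d/(d-1)+o(1)}]$.
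\PACS{
{75.10.Nr}{Spin-glass and other random models} \and
{05.50.+q}{Lattice theory and statistics (Ising, Potts, etc.)} \and
{02.70.Rr}{General statistical methods}
}
}

\maketitle

\section{Introduction}

Belief propagation (BP) describes the environment of a vertex, or of a region of vertices, by an incoming message. On a tree this message is independent of the couplings inside the region, and the replica-symmetric cavity method is built on that independence \cite{MM09}. On a lattice the independence is lost, because information leaves a region and returns along loops. Zhou and Zheng \cite{ZZ} introduced a hierarchy of cavity lattices, called loop-corrected BP, to reduce the resulting self-field. They identified accuracy on single instances of disordered lattice models as the test that such methods have to pass.

The same difficulty is an old one in the rigorous theory of spin glasses. Averaging over the disorder produces cancellations when the boundary condition is chosen without knowledge of the couplings, and this leads to \emph{weak} uniqueness of the equilibrium state. Almost sure, or \emph{strong}, uniqueness requires control of boundary conditions tailored to the sample. The two notions differ on trees, in long-range models \cite{GNS}, and in a Potts-Mattis model, whose bonds are dependent \cite{CvE}; see the review \cite{EvELN}. Bounds on relaxation times meet this obstacle too, since they concern all initial states.

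Here we prove that on $\Z^d$ a quantitative form of the weak property implies the strong one. We allow any finite spin space and any bounded independent interactions of finite range, with no symmetry or monotonicity. Suppose that, for one large $\ell$ and in every cavity lattice, coupling-independent messages have mean influence at most $\ell^{-\gamma}$ across a distance $\ell$, where $\gamma$ depends only on $d$. Theorem~\ref{th:main} then gives exponential decay of the mean influence of the worst message, a unique Gibbs state, and relaxation time $L^{o(1)}$ in free boxes.

We apply this criterion to the Edwards-Anderson model \cite{EA} with bounded symmetric couplings, in the range $\lambda_d\,\E\tanh^2(\beta J)<1$, where $\lambda_d$ is the connective constant. There the magnetizations computed by BP or loop-corrected BP with regions of side $n$ have mean error $O(1/n)$. For the zero-field $\pm J$ model this range extends well below the Curie temperature of the ferromagnet, into the Griffiths phase. In that part of the range we establish the relaxation law that Randeria, Sethna and Palmer \cite{RSP} derived as a heuristic lower bound from rare unfrustrated clusters (see also \cite{Bray}).

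We end this section with the closest earlier work. Finite-size criteria for nonrandom systems go back to Dobrushin and Shlosman \cite{DS}, and their dynamical counterparts to \cite{SZ,MO}. Griffiths phases have been treated when strong bonds are rare \cite{FI,DKP}, and under mixing hypotheses that already include a supremum over all boundary conditions \cite{GZ,CMM}. Under such a hypothesis Cesi, Maes and Martinelli \cite{CMM} obtained relaxation bounds of the form found here; we know of no verification of it for the $\pm J$ model below the Curie temperature. Newman \cite{Newman} proved uniqueness above that temperature. Disorder-averaged correlations are bounded in \cite{FZ,ABSY,Pei,Dyson}, and our verification of the criterion for the Edwards-Anderson model is a random-sign version of a recursion in \cite{Dyson}. Our main contribution is the passage from averaged to worst-case estimates. It borrows the local preparation and reversal of Gibbs states from quantum information theory \cite{BK,SH}, work identities from nonequilibrium thermodynamics \cite{Jarzynski}, and the hole-filling iteration from elliptic regularity \cite{Widman}.

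\section{The disordered lattice spin system}
\label{sec:system}

Let $d\ge2$. We write $|\cdot|$ for the maximum norm on $\Z^d$, $B_x(k)=\{y:|y-x|\le k\}$, and $B(k)=B_0(k)$. Each site carries a spin $\sigma_x$ in a finite set $\Omega$. It also carries an interaction $\Phi_x$, which is a random real function of the spins in $B_x(1)$. Longer finite ranges are included by grouping sites into blocks. We assume throughout that
\begin{equation}
\label{eq:model}
\text{the $\Phi_x$ are independent, and } |\Phi_x|\le K .
\end{equation}
They need not be identically distributed. The symbols $\mathbb P$ and $\E$ refer to this disorder.

For finite $D\subset\Z^d$ put $H_D=\sum_{y\in D}\Phi_y$, and let $\pi_D\propto e^{H_D}$ be the Gibbs distribution with free boundary. The temperature is absorbed in $\Phi$, and spins absent from $H_D$ are independent and uniform. We write $\pi(f)$ for a mean value and $\|\pi-\pi'\|_W$ for the total variation distance between the marginals on $W$.

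A \emph{cavity lattice} is a nonrandom set $D\subset\Z^d$ of retained interactions. Its \emph{region} of radius $k\ge2$ at $x$ consists of the $\Phi_y$ with $y\in D\cap B_x(k)$. The \emph{interior} of the region is $B_x(k-1)$, and its \emph{rim} is $B_x(k+1)\setminus B_x(k-1)$. No interaction outside the region involves an interior spin. A \emph{message} is any nonnegative, nonzero function $g$ of the rim spins, not necessarily factorized. It defines the \emph{belief}
\begin{equation}
b^g\propto g\,\exp H_{D\cap B_x(k)}
\end{equation}
on $B_x(k+1)$. If $g$ is concentrated on one rim configuration $\tau$, the belief is the Gibbs distribution with boundary condition $\tau$, denoted $b^\tau$ or $b^\tau_D$. Every belief is a mixture of the $b^\tau$. Define
\begin{align}
\varepsilon(k)&=\sup_{x,D}\ \sup_{g,g'}\ \E\,\|b^g-b^{g'}\|_{B_x(1)},\\
\varepsilon^*(k)&=\sup_{x,D}\ \E\,\sup_{g,g'}\|b^g-b^{g'}\|_{B_x(1)}.
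\end{align}
In $\varepsilon$ the messages are fixed before the disorder is drawn. In $\varepsilon^*$ they may be adapted to it.

Let $\Var_W$ denote the variance conditional on the spins outside $W$. The relaxation time $T_L$ is the smallest constant such that, for $\pi=\pi_{B(L)}$ and all $f$,
\begin{equation}
\pi(f^2)-\pi(f)^2\le T_L\sum_x\pi(\Var_{\{x\}} f).
\end{equation}
It is the inverse spectral gap of the heat-bath dynamics in which every spin is updated at rate one.

\begin{theorem}
\label{th:main}
Assume (\ref{eq:model}). There are constants $\gamma=\gamma(d)$ and $\ell_0=\ell_0(d,|\Omega|,K)$ with the following property. Suppose that
\begin{equation}
\label{eq:criterion}
\varepsilon(\ell)\le\ell^{-\gamma}\quad\text{for one }\ell\ge\ell_0 .
\end{equation}
Then there are $c,C>0$, depending only on $d,|\Omega|,K,\ell$, such that:

(i) For $1\le k<n$, the region of radius $n$ at any site $x$ of any cavity lattice satisfies
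\begin{equation}
\label{eq:strong}
\E\sup_{g,g'}\|b^g-b^{g'}\|_{B_x(k)}\le Ck^d e^{-c(n-k)} .
\end{equation}
Almost surely there is exactly one Gibbs state on $\Z^d$.

(ii) For all $L\ge1$ and $u\ge C$,
\begin{equation}
\label{eq:relax}
\mathbb P\bigl(\ln T_L>Cu^{1-1/d}(\ln u)^{d^2-1}\bigr)\le CL^de^{-u}.
\end{equation}
In particular, $T_L\le\exp[(\ln L)^{1-1/d+o(1)}]$ almost surely.
\end{theorem}

Since $\varepsilon\le\varepsilon^*$, condition (\ref{eq:criterion}), exponential decay of $\varepsilon$, and exponential decay of $\varepsilon^*$ are equivalent. They are also stable under perturbations within the class (\ref{eq:model}). Indeed, changing each $\Phi_x$ by at most $\zeta$ in mean supremum norm changes $\varepsilon(\ell)$ by $O(\ell^d\zeta)$, and exponential decay makes (\ref{eq:criterion}) strict for large $\ell$.

\section{Messages that are independent of the couplings}
\label{sec:independent}

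In this section and the next, $c$ and $C$ depend only on $d$, $|\Omega|$ and $K$. Fix $\ell\ge2$ and put
\begin{equation}
\delta=\ell^{d/2}\varepsilon(\ell)^{1/2}.
\end{equation}
Consider the region of radius $\ell$ at a site $y\in D$. Let $Z_D(\sigma)$ be the sum of $\exp H_{D\cap B_y(\ell)}$ over the interior spins, with the rim spins taken from $\sigma$. The \emph{work} needed to delete $\Phi_y$ is
\begin{equation}
\label{eq:work}
w_{y,D}(\sigma)=\ln\frac{Z_D(\sigma)}{Z_{D\setminus y}(\sigma)}
=\ln b^\sigma_{D\setminus y}\bigl(e^{\Phi_y}\bigr).
\end{equation}
It is a function of the rim spins, and $|w_{y,D}|\le K$. We fix a nonrandom configuration $\tau_0$ and set $\tilde w_{y,D}=w_{y,D}-w_{y,D}(\tau_0)$.

Call a distribution $\pi$ \emph{admissible for $(x,k,D)$} if
\begin{equation}
\pi\propto G\,\exp H_{D\cap B_x(k)},
\end{equation}
where $G\ge0$ depends only on finitely many spins outside $B_x(k-1)$ and on the $\Phi_z$ with $z\notin B_x(k)$. Its marginal on $B_x(k+1)$ is then a belief whose message is independent of the region's interactions. Admissibility for $(x,k,D)$ implies admissibility for $(y,k',D)$ whenever $B_y(k')\subset B_x(k)$.

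A rim configuration sampled from $\pi$ does depend on the interactions inside the region. We first show that independent messages can imitate it. The random weights used for this are those of one-step replica symmetry breaking \cite{Ruelle} with Parisi parameter near one (compare \cite{MM06}).

\begin{lemma}
\label{lem:delete}
Let $y\in D$, let $\pi$ be admissible for $(y,\ell,D)$, and let $\pi'\propto e^{-\Phi_y}\pi$. Then each of
\[
\E\,\pi(|\tilde w_{y,D}|),\quad \E\,\pi'(|\tilde w_{y,D}|),\quad
\E\,\|\pi-\pi'\|_{\Z^d\setminus B_y(\ell-1)}
\]
is at most $C\delta$.
\end{lemma}

\begin{proof}
Condition on the interactions outside $B_y(\ell)$. Under $\pi'$ the rim has law proportional to $gZ$, where $g$ is a fixed message and $Z=Z_{D\setminus y}$. Put $\alpha=1-(2\ell+1)^{-d}$, and let $p$ be the probability vector proportional to $gZ^\alpha$. The oscillation (maximum minus minimum) of $\ln Z$ is at most $2K(2\ell+1)^d$, so $\pi'(\tau)\le e^{2K}p(\tau)$.

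Take positive variables $Y_\tau$, independent of one another and of the disorder, with Laplace transform $e^{-s^\alpha}$. The message $\hat g(\tau)=g(\tau)^{1/\alpha}Y_\tau$ gives the rim the law $v_\tau=X_\tau/X$, where $X_\tau=p(\tau)^{1/\alpha}Y_\tau$ and $X=\sum_\tau X_\tau$. Using $X^{-j}=\int_0^\infty s^{j-1}e^{-sX}ds$ for $j=1,2$, we find for $\tau\ne\tau'$
\begin{align*}
\E_Yv_\tau&=p(\tau)\int_0^\infty\alpha s^{\alpha-1}e^{-s^\alpha}ds=p(\tau),\\
\E_Yv_\tau v_{\tau'}&=p(\tau)p(\tau')\int_0^\infty\alpha^2s^{2\alpha-1}e^{-s^\alpha}ds\\
&=\alpha\,p(\tau)p(\tau').
\end{align*}
Since $\sum_\tau v_\tau=1$, it follows for every $f$ that
\begin{equation}
\label{eq:PD}
\E_Y\Bigl[\sum_\tau v_\tau f(\tau)\Bigr]^2=\alpha\,p(f)^2+(1-\alpha)\,p(f^2).
\end{equation}

Fix a configuration $\omega$ on $B_y(1)$ and take $f=f_\omega$, where $f_\omega(\tau)=b^\tau_{D\setminus y}(\omega)-b^{\tau_0}_{D\setminus y}(\omega)$. The bracket in (\ref{eq:PD}) is then $b^{\hat g}(\omega)-b^{\tau_0}(\omega)$. Both messages are independent of the region's interactions, so the disorder average of the left side is at most $\varepsilon(\ell)$. Hence $\E\,\pi'(f_\omega^2)\le C\delta^2$.

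By (\ref{eq:work}), $|\tilde w_{y,D}|\le C\sum_\omega|f_\omega|$, which gives the second bound. The first follows from $\pi\le e^{2K}\pi'$. Outside the interior, the density of $\pi$ relative to $\pi'$ is $e^{\tilde w_{y,D}}/\pi'(e^{\tilde w_{y,D}})$. Their distance there is at most $C\pi'(|\tilde w_{y,D}|)$, which gives the third. \qed
\end{proof}

\begin{lemma}
\label{lem:screen}
Let $k'=k+2\ell+1$. If $\pi$ and $\pi'$ are both admissible for $(x,k',D)$, then
$\E\,\|\pi-\pi'\|_{B_x(k)}\le C(k')^d\delta$.
\end{lemma}

\begin{proof}
Delete, one at a time, the interactions at the sites $y\in D$ with $|y-x|\in\{k+\ell,k+\ell+1\}$. For each of them $B_y(\ell)\subset B_x(k')$, and $B_y(\ell-1)$ is disjoint from $B_x(k)$. By Lemma~\ref{lem:delete}, each deletion changes the marginal on $B_x(k)$ by at most $C\delta$ on average. At the end $B_x(k+\ell)$ is decoupled from its complement, and both marginals equal that of $\pi_{D\cap B_x(k+\ell-1)}$. \qed
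\end{proof}

\section{Messages that depend on the couplings}
\label{sec:dependent}

We now move the supremum inside the disorder average, at the price of a polynomially larger radius.

\begin{proposition}
\label{prop:exchange}
For all sufficiently large $\ell$ and $R=\ell^{(d+1)^2+1}$,
\begin{equation}
\varepsilon^*(R)\le CR^{d+1}\bigl(e^{-c\ell}+\varepsilon(\ell)^{1/4}\bigr).
\end{equation}
\end{proposition}

The idea is to cut the lattice along a shell, replace the spins inside by an equilibrium sample, and repair the cut. This cycle cannot lower the free energy of a Gibbs distribution, whatever its boundary condition. So the excess free energy inside a shell is at most the work spent on that shell. Conversely, the configurations that require work are rare in equilibrium, so the work on all smaller shells is at most a multiple of that excess. Unless it is negligible, the accumulated work must therefore grow exponentially with the radius. But it is bounded by a multiple of the volume.

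\begin{proof}
We may take $x=0$. We may also take $D=\Z^d$, because replacing some interactions by zero does not increase $\varepsilon(\ell)$.

\emph{Step 1: local moves.}
The \emph{deletion move} at $y$ changes the current set of interactions from $D$ to $D\setminus y$ and redraws the spins in $B_y(\ell-1)$ from $b^\sigma_{D\setminus y}$. The \emph{insertion move} changes it from $D\setminus y$ to $D$ and redraws them from $b^\sigma_D$. For $D\subset B(R)$ and a distribution $\nu$ of the spins in $B(R+1)$, define the free energy
\begin{equation}
\mathcal F_D(\nu)=\sum_\sigma\nu(\sigma)\ln\nu(\sigma)-\nu(H_D).
\end{equation}
Condition on the spins outside $B_y(\ell-1)$. The conditional entropy term and the region's interactions together contribute at least $-\ln Z_D(\sigma)$, with equality for the conditional law $b_D^\sigma$. The other terms are unchanged by a move. Hence a deletion move raises $\mathcal F$ by at most the mean of $w_{y,D}$, and an insertion move by at most the mean of $-w_{y,D}$.

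Color the sites by their residues modulo $2\ell+3$, and order the $m=(2\ell+3)^d$ colors. Moves at distinct sites of one color involve disjoint spins and interactions. All the moves of one color thus transmit dependence over a distance at most $2\ell$.

\emph{Step 2: the cycle.}
Put
\[
a=4\ell m+\ell+1,\quad a'=a+2\ell+1,\quad r_j=j(a'+2),
\]
for $1\le j\le n=\lfloor R/(a'+2)\rfloor-1$. Let
\[
S_j=\{y:|y|\in\{r_j,r_j+1\}\},\qquad \rho_j=\pi_{B(r_j-1)} .
\]
The $j$-th cycle starts from $D=B(R)$ and a configuration $\sigma$. It performs the deletion moves on $S_j$ in color order. It then overwrites the spins in $B(r_j)$ with those of a second configuration $\eta$. Finally it performs the insertion moves on $S_j$ in the reverse order. No spin outside $B(R-1)$ is changed.

The two moves at $y\in S_j$ involve the same function $w_{y,D}$. Let $\Psi_y(\sigma,\eta)\in[0,4K]$ be the expected sum of the values of $|\tilde w_{y,D}|$ at these two moves, for fixed disorder. It depends only on the spins and interactions in $B_y(a)$. Define
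\[
\rho_{j,y}=\pi_{B(r_j-1)\cap B_y(a')},\quad
\psi_y(\sigma)=\rho_{j,y}\bigl(\Psi_y(\sigma,\cdot)\bigr).
\]
Then $\psi_y$ depends only on the spins in $B_y(a)$ and the interactions in $B_y(a')$. Both $\rho_j$ and $\rho_{j,y}$ are admissible for $(y,a',B(r_j-1))$. By Lemma~\ref{lem:screen}, the error
\begin{equation}
e_j=4K\sum_{y\in S_j}\|\rho_j-\rho_{j,y}\|_{B_y(a)}
\end{equation}
satisfies $\E\,e_j\le CR^{2d}\delta$.

Now fix the disorder and \emph{any} rim configuration $\tau$ of the region of radius $R$, and let $\nu=b^\tau$. Let $I_j$ be the relative entropy of $\nu$ with respect to $\rho_j$ on $B(r_j-\ell)$, and let $N_j=\sum_{y\in S_j}\nu(\psi_y)$. Run the cycle with independent $\sigma\sim\nu$ and $\eta\sim\rho_j$.

Let $\nu'$ be the law after the deletions. At that moment $B(r_j)$ does not interact with its complement. The overwriting therefore lowers $\mathcal F$ by the relative entropy of $\nu'$ with respect to the product of $\rho_j$ inside and the marginal of $\nu'$ outside. This is at least $I_j$, since the deletions have not touched $B(r_j-\ell)$. The whole cycle cannot lower $\mathcal F$, because $\nu$ minimizes $\mathcal F_{B(R)}$ among distributions with rim $\tau$. The constants $w_{y,D}(\tau_0)$ cancel between deletion and insertion. Step 1 now gives
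\begin{equation}
\label{eq:secondlaw}
I_j\le\sum_{y\in S_j}(\nu\otimes\rho_j)(\Psi_y)\le N_j+e_j .
\end{equation}

\emph{Step 3: admissible distributions require little work.}
We claim that, for $y\in S_j$ and every $\pi$ admissible for $(y,a',\Z^d)$,
\begin{equation}
\label{eq:smallwork}
\E\,\pi(\psi_y)\le CR^d\delta .
\end{equation}
Run the cycle with $\sigma\sim\pi_{B(R)}$ and $\eta\sim\rho_j$. By the third bound of Lemma~\ref{lem:delete}, a move maps the free Gibbs distribution of the old set of interactions to within mean distance $C\delta$ of that of the new set. The overwriting preserves $\pi_{B(R)\setminus S_j}$ exactly. Markov kernels do not increase total variation. So at every stage the law is within mean distance $CR^d\delta$ of the current free Gibbs distribution.

The first two bounds of Lemma~\ref{lem:delete} now give
$\E\,(\pi_{B(R)}\otimes\rho_j)(\Psi_y)\le CR^d\delta$.
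Since $B_y(a')\subset B(R)$, Lemma~\ref{lem:screen} allows us to replace $\pi_{B(R)}$ by $\pi$, and $\rho_j$ by $\rho_{j,y}$. This proves (\ref{eq:smallwork}).

\emph{Step 4: work costs entropy.}
Let $s=(2a'+1)^{-d}$, $S_{<j}=S_1\cup\dots\cup S_{j-1}$, and
\begin{equation}
e_j'=\ln\rho_j\Bigl(\exp\Bigl[s\sum_{y\in S_{<j}}\psi_y\Bigr]\Bigr)\ge0 .
\end{equation}
Split $S_{<j}$ into the $1/s$ residue classes modulo $2a'+1$. By H\"older's inequality, $e'_j$ is at most the average, over the classes $\{y_1,y_2,\dots\}$, of
\[
\ln\rho_j\bigl(e^{\sum_i\psi_{y_i}}\bigr)
=\sum_i\ln\rho^{(i)}\bigl(e^{\psi_{y_i}}\bigr)
\le e^{4K}\sum_i\rho^{(i)}(\psi_{y_i}),
\]
where $\rho^{(i)}\propto\rho_j\exp(\psi_{y_1}+\dots+\psi_{y_{i-1}})$. The cubes $B_{y_i}(a')$ are disjoint and lie in $B(r_j-1)$. Hence $\rho^{(i)}$ is admissible for $(y_i,a',\Z^d)$, and (\ref{eq:smallwork}) yields $\E\,e'_j\le CR^{2d}\delta$.

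For $y\in S_{<j}$ the function $\psi_y$ depends only on spins in $B(r_j-\ell)$. The variational formula for relative entropy therefore gives
\begin{equation}
\label{eq:entropy}
s\,(N_1+\dots+N_{j-1})\le I_j+e'_j .
\end{equation}

\emph{Step 5: iteration.}
Put $M_j=N_1+\dots+N_j$. Equations (\ref{eq:secondlaw}) and (\ref{eq:entropy}) imply
\[
(1+s)M_{j-1}\le M_j+e_j+e_j' .
\]
Since $M_n\le CR^d$ and $I_1\le M_1+e_1$, we obtain
\begin{equation}
I_1\le CR^d(1+s)^{1-n}+\sum_{j=1}^n(e_j+e'_j).
\end{equation}
The right side does not depend on $\tau$. We have $(a'+2)/s\le C\ell^{(d+1)^2}$, so $(n-1)s\ge c\ell$. The mean of the right side is thus at most
$CR^de^{-c\ell}+CR^{2d+2}\varepsilon(\ell)^{1/2}$.
Pinsker's inequality gives $\|b^\tau-\rho_1\|_{B(1)}\le(I_1/2)^{1/2}$ for every $\tau$. The proposition follows from Jensen's inequality, since every belief is a mixture of the $b^\tau$. \qed
\end{proof}

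\section{From one region to the whole lattice}
\label{sec:global}

We now prove Theorem~\ref{th:main}. Set
\[
p=2d(d+1)+1,\qquad \gamma=4[(d+1)^2+1](2p+d+2).
\]
If $\ell_0$ is large, (\ref{eq:criterion}) and Proposition~\ref{prop:exchange} give $\varepsilon^*(R)\le\kappa^2$, where $\kappa=R^{-p}$. From here on, works and moves refer to regions of radius $R$. There are $m=(2R+3)^d$ colors, and we put $A=3Rm$. We show that a local change of variables turns the system into one with weak interactions, apart from rare defects.

\emph{The change of variables.}
Let $D_0$ be a finite nonrandom set of interactions, and let $\Lambda\subset D_0$ be nonrandom. Let the finite set $V$ of variable spins contain $B_y(R-1)$ for every $y\in\Lambda$. The other spins are fixed. Visit the sites of $\Lambda$ in color order. Delete $y$ from the current set $D$ if the oscillation of $w_{y,D}$ is at most $\kappa$, and retain it otherwise. Call the final set $D_1$.

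Let $D^y$ be the nonrandom set obtained from $D_0$ by removing all sites visited before $y$. Call $y\in\Lambda$ \emph{faulty} if the oscillation of $w_{y,D^y}$ exceeds $\kappa$. This event depends only on the interactions in $B_y(R)$. By (\ref{eq:work}) and Markov's inequality its probability is at most $C\varepsilon^*(R)/\kappa\le C\kappa$. If $y\in\Lambda$ is retained but not faulty, then some site of $\Lambda\cap B_y(R)$ of an earlier color was retained. By induction, every retained site of $\Lambda$ is within distance $mR\le A$ of a faulty site.

If $\mathcal K$ is the kernel of the insertion move at $y$, then (\ref{eq:work}) gives the exact identity
\begin{equation}
\label{eq:identity}
e^{H_D(\sigma)}=\sum_{\sigma'}e^{H_{D\setminus y}(\sigma')+w_{y,D}(\sigma')}\,\mathcal K(\sigma',\sigma).
\end{equation}
Realize this move by a random table that lists, for each rim configuration $\tau$, an independent sample from $b_D^\tau$. Let $\xi_x$ consist of a spin $\eta_x$ and, if $x$ was deleted, a table for the move at $x$. Starting from $\eta$, perform the insertion moves in the reverse order of deletion. Let $F(\xi)$ be the final configuration, and let $W_y(\xi)$ be the value of $w_{y,D}$ at the move at $y$.

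Iterating (\ref{eq:identity}) shows that the Gibbs distribution with weight $e^{H_{D_0}}$ is the image under $F$ of
\begin{equation}
\label{eq:P}
P(\xi)\propto P_0(\xi)\exp\Bigl[H_{D_1}(\eta)+\sum_{y\in D_0\setminus D_1}W_y(\xi)\Bigr].
\end{equation}
Here $P_0$ is the product of the uniform spin laws and the laws of the tables. Both $F(\xi)_y$ and $W_y(\xi)$ depend only on $\xi$ in $B_y(A)$, and $W_y$ has oscillation at most $\kappa$. So $P$ is a strictly positive finite-state Markov field, with sites at distance at most $2A$ regarded as neighbors. The fixed spins enter only as its boundary condition.

\emph{Disagreement percolation.}
We use the following theorem of van den Berg and Maes \cite{vdBM}. Suppose that, in a finite-state Markov field, any two single-site conditional laws at $x$ are within total variation $p_x$. Then the laws with two boundary conditions can be coupled so that the disagreeing sites are dominated by independent site percolation with parameters $p_x$, and each is joined to a boundary disagreement by a path of disagreeing sites.

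Put $p_x=1$ if there is a faulty site within distance $2A$ of $x$, and $p_x=(2A+1)^d\kappa$ otherwise. This is a valid bound for $P$ at every site farther than $A$ from $D_0\setminus\Lambda$. Indeed, in the second case the conditional density of $\xi_x$ relative to $P_0$ is at least $e^{-p_x}$. Let $\mathsf P$ denote this percolation for fixed disorder. Let $\mathcal C_x$ be the set reached from $x$ by steps of length at most $2A$ onto open sites.

Tile $\Z^d$ by cubes of side $6A$, and mark those that contain an open site. Under the joint law of disorder and percolation, a cube is marked with probability at most $CA^{2d}\kappa\le C/R$, and pairwise nontouching cubes are marked independently. If $\ell_0$ is large, Lemma~\ref{lem:animals} of Appendix A gives
\begin{equation}
\label{eq:perc}
\E\,\mathsf P\bigl(\mathcal C_x\not\subset B_x(t)\bigr)\le C_1e^{-c_1t}.
\end{equation}
Here and in the rest of this section constants may depend on $R$.

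\emph{Proof of (i).}
As before, take $x=0$ and $D=\Z^d$; we may also assume $n>R$. Use $D_0=B(n)$, $\Lambda=B(n-R)$ and $V=B(n-1)$, and couple the fields (\ref{eq:P}) for two rim configurations. Their images under $F$ agree on $B(k)$ unless a path of disagreements joins $B(k+A)$ to the rim. The first part of such a path lies where the bounds $p_x$ are valid. So this event has probability at most
\[
\sum_{x\in B(k+A)}\mathsf P\bigl(\mathcal C_x\not\subset B_x(n-k-C)\bigr),
\]
which does not depend on the two rim configurations. Averaging and using (\ref{eq:perc}) proves (\ref{eq:strong}).

The marginal of any Gibbs state on $B(n+1)$ is a belief. Letting $n\to\infty$ for each $k$ proves almost sure uniqueness, and existence follows from compactness. \qed

\emph{Proof of (ii).}
Use $D_0=\Lambda=B(L)$ and $V=B(L+R)$. For large $u$ put $t=\lceil(4/c_1)\ln u\rceil$ and $k=t^{d+1}$. Call $x$ \emph{safe} if $\mathsf P(\mathcal C_x\not\subset B_x(t))\le u^{-2}$. This depends only on the interactions in $B_x(t+5A)\subset B_x(k)$. By (\ref{eq:perc}) it fails with probability at most $C_1u^{-2}$.

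For $z\in\{0,\dots,k-1\}^d$, let the \emph{walls} be the sites with $x_i-z_i\in\{0,\dots,2A-1\}$ modulo $k$ for some $i$. Let $U_z$ be the set of safe wall sites in $V$. Consider the components of $V\setminus U_z$, with steps of length at most $2A$. Each of them either lies in a single cell between walls, or has all its sites within distance $k$ of an unsafe site.

Tile $\Z^d$ by cubes of side $4k$, and mark those within distance $k$ of an unsafe site. A cube is marked with probability at most $Ck^du^{-2}$, and pairwise nontouching cubes are marked independently. By Lemma~\ref{lem:animals}, outside an event of probability $CL^de^{-u}$, every component of every $V\setminus U_z$ has at most $v=(4k)^du$ sites. Fix such a realization of the disorder.

Let $Q$ be the reversible chain that chooses $z$ uniformly and redraws $\xi$ on $V\setminus U_z$ from its conditional law under $P$. Take two configurations that differ only at $x$. If $x\notin U_z$, they coalesce. The event $x\in U_z$ has probability at most $2Ad/k$, and on it $x$ is safe. The new disagreements then lie in $\mathcal C_x$ and in the components adjacent to $x$. The expected Hamming distance after one step is at most
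\[
\frac{2Ad}{k}\Bigl[(2t+1)^d+(4A+1)^d\,v\,u^{-2}\Bigr]\le\frac12 .
\]
Thus $Q$ contracts Lipschitz constants by a factor $1/2$, and every eigenvalue with a nonconstant eigenfunction is at most $1/2$. Given $\xi$ on $U_z$ the components $W$ are independent, so the conditional variance is subadditive over them. For every function $\phi$ of $\xi$ we obtain
\begin{equation}
\label{eq:blocks}
P(\phi^2)-P(\phi)^2\le\frac2{k^d}\sum_z\sum_WP(\Var_W\phi).
\end{equation}

Take $\phi=f\circ F$ and $\pi=\pi_{B(L)}$. Let $W^+$ be the set of sites of $V$ within distance $A$ of $W$. The function $\pi(f\,|\,\sigma_{V\setminus W^+})\circ F$ does not depend on $\xi_W$. Since conditional expectation minimizes the mean square error,
\[
P(\Var_W\phi)\le\pi(\Var_{W^+}f).
\]
We have $|W^+|\le Cv$, and for each $z$ a site lies in at most $(2A+1)^d$ of the sets $W^+$. Equation (\ref{eq:blocks}) and Lemma~\ref{lem:paths} of Appendix A give $\ln T_L\le Cv^{1-1/d}$, which is (\ref{eq:relax}). The almost sure bound follows from the Borel-Cantelli lemma with $u=(d+2)\ln L$. \qed

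\section{The Edwards-Anderson model and loop-corrected belief propagation}
\label{sec:EA}

Let $\sigma_x=\pm1$, let $\mathbf e_1,\dots,\mathbf e_d$ be the unit vectors, and take
\begin{equation}
\label{eq:EA}
\Phi_x=\beta h_x\sigma_x+\beta\sum_{i=1}^dJ_{x,x+\mathbf e_i}\,\sigma_x\sigma_{x+\mathbf e_i}.
\end{equation}
Let $c_k$ be the number of $k$-step self-avoiding walks from the origin, and let $\lambda_d=\lim c_k^{1/k}$. For independent, identically distributed, symmetric couplings put $\theta=\E\tanh^2(\beta J)$.

At zero field, the untruncated hierarchy of \cite{ZZ} can be linearized around its paramagnetic solution. The response is then a sum of $\prod_e\tanh(\beta J_e)$ over self-avoiding walks. Distinct walks give orthogonal terms, so the total mean square response is $\sum_kc_k\theta^k$. The spin glass instability of loop-corrected BP with unlimited memory is therefore at $\lambda_d\theta=1$.

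\begin{theorem}
\label{th:EA}
In (\ref{eq:EA}), let the couplings and fields be mutually independent and uniformly bounded. Let the couplings have a common symmetric law with $\lambda_d\theta<1$. Then (\ref{eq:criterion}) holds, and with it all conclusions of Theorem~\ref{th:main}.
\end{theorem}

\begin{proof}
Fix a cavity lattice, its region of radius $\ell$ at $x$, and two messages $g,g'$. We consider Ising models on subgraphs of the region whose fields are independent of the couplings of the subgraph. For an interior vertex $y$ let
\[
\Delta_y=\operatorname{artanh}b^g(\sigma_y)-\operatorname{artanh}b^{g'}(\sigma_y).
\]
The interactions are bounded, so $|\Delta_y|\le C$.

Suppose that the neighbors $i$ of $y$ are interior too. Condition on everything except the signs $s_i$ of the couplings $J_{yi}$. Remove $y$, add the field $s_i|J_{yi}|$ at each neighbor, and let $f(s)$ be the logarithm of the ratio of the partition functions with messages $g$ and $g'$. Then $\Delta_y=\frac12[f(s)-f(-s)]$. Write $\partial_if=\frac12(f|_{s_i=1}-f|_{s_i=-1})$. The Fourier expansion of $f$ on the cube of signs gives
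\[
\E_s\Delta_y^2=\sum_{|S|\text{ odd}}\hat f(S)^2\le\sum_S|S|\hat f(S)^2=\sum_i\E_s(\partial_if)^2 .
\]
Let $\Delta_i$ refer to the graph without $y$, with the added fields at all neighbors other than $i$. It is independent of $J_{yi}$. The quantity $\partial_if$ is an increment of the function
\[
a\mapsto\frac12\ln\frac{\cosh(a+\beta|J_{yi}|)}{\cosh(a-\beta|J_{yi}|)}
\]
over an interval of length $|\Delta_i|$. This function has slope between $0$ and $\tanh(\beta|J_{yi}|)$. Hence $\E\Delta_y^2\le\theta\sum_i\E\Delta_i^2$.

The new fields are independent of the remaining couplings, so the inequality can be iterated. For $y\in B_x(1)$ it gives $\E\Delta_y^2\le Cc_{\ell-2}\theta^{\ell-2}$. The same bound holds after fixing other spins of $B_x(1)$ to prescribed values, since that only removes vertices and changes fields. Revealing the spins of $B_x(1)$ one at a time, and summing over the finitely many values of those already revealed, we obtain
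\begin{equation}
\varepsilon(\ell)\le C\bigl(c_{\ell-2}\theta^{\ell-2}\bigr)^{1/2}.
\end{equation}
This decays exponentially when $\lambda_d\theta<1$. \qed
\end{proof}

We can now address single instances. In region-graph BP \cite{ZW} and its loop-corrected version \cite{ZZ}, the lattice is partitioned into cubes of side $n$. The estimated distribution on a cube is its internal Boltzmann weight, multiplied by factors that involve only its outermost spins and are built from the incoming messages. Let $\hat m_x$ be the resulting magnetization and $m_x$ the exact one.

\begin{corollary}
\label{cor:BP}
Suppose that the model (\ref{eq:EA}) satisfies (\ref{eq:model}) and (\ref{eq:criterion}). If $B_x(k)$ lies in one cube of the partition, then
\begin{equation}
\E\sup|\hat m_x-m_x|\le Ce^{-ck},
\end{equation}
where the supremum is over all incoming messages. The average of the left side over a cube is at most $C/n$.
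\end{corollary}

\begin{proof}
Given the spins outside $B_x(k-1)$, the estimated and the exact distribution have the same conditional law. So for $k\ge2$ the left side is at most $2\varepsilon^*(k)$. At most a fraction $2d/n$ of the sites of a cube lie at any given depth. \qed
\end{proof}

The bound applies to every memory capacity, every fixed point, and every iterate. In particular, under the hypotheses of Theorem~\ref{th:EA} and at zero field, any spurious spin glass solution has mean Edwards-Anderson parameter $O(1/n)$.

Finally, let $J=\pm1$ with equal probabilities and $h=0$. Let $\beta_F$ be the critical inverse temperature of the ferromagnet on $\Z^d$, and let $\beta_{LC}=\operatorname{artanh}(\lambda_d^{-1/2})$. For $\beta<\beta_{LC}$ there is a unique Gibbs state $\mu$. With $P_t$ the heat-bath semigroup, the mean autocorrelation is $q(t)=\E\,\mu(\sigma_0P_t\sigma_0)$.

\begin{theorem}
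\label{th:RSP}
For the zero-field $\pm J$ model with $d\ge2$ and $\beta_F<\beta<\beta_{LC}$, there is $C$ such that for all large $t$
\begin{equation}
\frac{(\ln t)^{d/(d-1)}}{(\ln\ln t)^C}\le-\ln q(t)\le C(\ln t)^{d/(d-1)} .
\end{equation}
\end{theorem}

The proof is in Appendix B. The bounds $\lambda_2\le2.6792$ and $\lambda_3\le4.7387$ \cite{PT} give $\beta_{LC}>0.710$ on the square lattice, where $\beta_F\approx0.4407$, and $\beta_{LC}>0.496$ on the cubic lattice, where $\beta_F\approx0.2217$. In these intervals the decay is faster than every power of $t$ and slower than every stretched exponential. The proof also shows that the exponent $1-1/d$ in (\ref{eq:relax}) cannot be lowered.

\section{Conclusion}

For bounded independent interactions on $\Z^d$, the feedback of the couplings on their own incoming messages cannot sustain a hidden phase once coupling-independent messages pass the test (\ref{eq:criterion}) at one scale. That test controls all boundary conditions, the relaxation time in free boxes, and the error of region-level message passing. The proof uses the subexponential growth of the lattice in the last step of Section~\ref{sec:dependent}, and this is why it has no counterpart on trees.

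The criterion is required in all cavity lattices, and we do not know whether the intact lattice alone would suffice. Our exponent $\gamma$ is too large for numerical use. For the Edwards-Anderson model we have verified the criterion only when $\lambda_d\theta<1$. Whether it holds throughout the paramagnetic phase remains open, and by Theorem~\ref{th:main} this is a question about coupling-independent messages only.

\begin{appendix}

\section*{Appendix A: Two elementary estimates}

\begin{lemma}
\label{lem:animals}
Tile $\Z^d$ by equal cubes, and regard two cubes as adjacent if they touch, possibly at a corner. Suppose that each cube is marked with probability at most $\zeta$, and that the marks of pairwise nontouching cubes are mutually independent. If $\zeta\le\zeta_0(d)$, a given cube lies in a connected marked set of at least $j\ge1$ cubes with probability at most $e^{-j}$.
\end{lemma}

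\begin{proof}
At most $C(d)^j$ connected sets of $j$ cubes contain the given cube. Each has at least $j/2^d$ cubes in one parity class, and these do not touch. The probability is therefore at most $(C(d)\zeta^{2^{-d}})^j$. \qed
\end{proof}

The next bound is a version of one in \cite{CMM}.

\begin{lemma}
\label{lem:paths}
If $|\Phi_x|\le K$, then for every finite $W\subset\Z^d$ and every boundary condition, the Gibbs distribution $\pi$ on $W$ satisfies
\[
\pi(f^2)-\pi(f)^2\le e^{C|W|^{1-1/d}}\sum_{x\in W}\pi(\Var_{\{x\}}f).
\]
\end{lemma}

\begin{proof}
Let $N=|W|$. For each coordinate $i$, consider the interval of those $j$ for which at least $N/(4d)$ sites of $W$ have $x_i\le j$ and at least $N/(4d)$ have $x_i\ge j$. The product of these intervals contains at least half of $W$, so one of them has at least $(N/2)^{1/d}$ elements. For large $N$ there is thus a coordinate hyperplane that splits $W$ into two parts of size at least $N/(4d)$, with at most $CN^{1-1/d}$ interactions involving both parts.

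List one part before the other, and order each part recursively. The costs form a geometric series. Hence at most $CN^{1-1/d}$ interactions join any initial segment of the list to the rest of $W$.

The variance is half the mean of $[f(\sigma)-f(\sigma')]^2$ under $\pi\otimes\pi$. Change $\sigma$ into $\sigma'$ one site at a time in the listed order, and apply the Cauchy-Schwarz inequality, at the cost of a factor $N$. In the term for the site $x$, exchange the spins of $\sigma$ and $\sigma'$ at all earlier sites. This bijection changes $\pi\otimes\pi$ by a factor at most $e^{CN^{1-1/d}}$. What remains is the squared change of $f$ under a change at $x$, which is at most $C\Var_{\{x\}}f$. \qed
\end{proof}

\section*{Appendix B: The autocorrelation of the $\pm J$ model}

\emph{Upper bound on $q(t)$.}
Take $L=2\lceil t^2\rceil$. By (\ref{eq:strong}), $\mu$ and $\pi_{B(L)}$ are within mean distance $Ce^{-cL}$ on $B(L/2)$. Run the two stationary dynamics with the same clocks and update variables. If they start equal on $B(L/2)$, a disagreement can reach the origin by time $t$ only along $L/2$ successive clock rings at neighboring sites. This has probability at most $(2dt)^{L/2}/(L/2)!\le e^{-L}$ for large $t$.

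In the finite box $\sigma_0$ has mean zero, so its autocorrelation is at most $e^{-t/T_L}$. Apply (\ref{eq:relax}) with
\[
u=(\ln t)^{d/(d-1)}(\ln\ln t)^{-d(d+1)-1}.
\]
For large $t$ it gives $T_L\le\sqrt t$ outside an event of probability $CL^de^{-u}$. Therefore
\[
q(t)\le e^{-\sqrt t}+CL^de^{-u}+Ce^{-cL}\le e^{-u/2}.
\]

\emph{Lower bound on $q(t)$.}
We follow the picture of \cite{RSP}. Let $M=\sum_{x\in B(n)}\sigma_x$, a sum of an odd number $N=(2n+1)^d$ of spins. We use the known surface-order estimate for the ferromagnet on $B(n)$ with free boundary: if $\beta>\beta_F$ and $n$ is large, the event $|M|=1$ has probability at most $e^{-cn^{d-1}}$. See \cite{CCS,CGMS} for $d=2$ and \cite{Pisztora,Bodineau} for $d\ge3$.

Condition on the couplings that do not touch $B(n)$. For each choice of the others, the unique Gibbs state is obtained by inserting their Boltzmann factors into the state in which they vanish. Set all couplings inside $B(n)$ to $+1$, and sum the unnormalized weights over the signs of the bonds leaving $B(n)$. Each such bond contributes the constant $2\cosh\beta$. So the free ferromagnet is a mixture of the marginals on $B(n)$ that belong to the different sign choices. For at least one choice, then,
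\begin{equation}
\label{eq:bottleneck}
\mu(|M|=1)\le e^{-cn^{d-1}} .
\end{equation}
Thus (\ref{eq:bottleneck}) holds with probability at least $2^{-2dN}$.

In the stationary dynamics, the expected number of sign changes of $M$ up to time $t$ is at most $tN\mu(|M|=1)$. Choose $n=\lceil(C\ln t)^{1/(d-1)}\rceil$ so that, under (\ref{eq:bottleneck}), this number is at most $1/(4N^2)$. Since $1\le|M|\le N$, we then have $\mu(MP_tM)\ge1/2$.

The operator $P_t$ is positive semidefinite, so
\[
0\le\mu(MP_tM)\le N\sum_{x\in B(n)}\mu(\sigma_xP_t\sigma_x).
\]
Averaging over the translation-invariant disorder gives $q(t)\ge2^{-2dN}/(2N^2)\ge\exp[-C(\ln t)^{d/(d-1)}]$. This completes the proof of Theorem~\ref{th:RSP}. \qed

\end{appendix}

\end{document}
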